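\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Momentum in the DRSOM Corrector Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension-reduced second-order method (DRSOM) repairs its two-dimensional model with a corrector, which enlarges the span of the gradient and the momentum by one Hessian-vector product at a time. Without the momentum, the corrector is the conjugate gradient method (CG). We determine exactly how much this one extra vector can cost on a positive definite model with an inactive trust region. If CG reaches relative accuracy $\eta$ within $m$ steps for every gradient, then the corrector reaches it within
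\[
  m\lceil\log_2 m\rceil+2m-2^{\lceil\log_2 m\rceil}
\]
steps, and this number is attained for every $m$ and every $\eta\in(0,1)$. We also find the exact count for $r$ extra vectors. For condition number $\kappa$ and $\eta\le1/\kappa$, the worst slowdown is $\Theta(\log\kappa)$, and it occurs with high probability for a random gradient and a random momentum. The same analysis gives the exact worst case of deflated CG, and of CG after a positive semidefinite update of low rank. In particular, the known fact that a rank-one update at most doubles the cost of an exact Krylov solve fails at every positive tolerance.
\end{abstract}

\section{Introduction}

We study the inner loop of a method for the smooth problem
\begin{equation}
  \min_{x\in\rea^n} f(x).
\end{equation}
At an iterate $x_k$ with gradient $g_k$, Hessian $H_k$ and momentum $d_k=x_k-x_{k-1}$, the DRSOM of Zhang, Ge, He, Jiang, Jiang and Ye \cite{drsom} minimizes the quadratic model of $f$ over $\spa\{g_k,d_k\}$. Its global and local rates require the projected Hessian to be accurate along the computed step. When it is not, a \emph{corrector} multiplies the step by $H_k$, appends the product to the subspace, and solves again until the accuracy test is passed.

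The corrector is shown in \cite{drsom} to stop after at most $n-1$ enlargements. Its authors point out that it is not a Krylov method, and suggest that it may do better than one. The only difference between the two is the momentum vector, because the same loop started from $\spa\{g_k\}$ generates the Krylov subspaces of $H_k$ and $g_k$. A good momentum certainly helps. However, the momentum also changes every direction that is appended later, so it may do harm. This leads to our question.
\begin{quote}
\emph{Suppose that the Hessian is one for which the Krylov method never needs more than $m$ steps. How many steps can the corrector need?}
\end{quote}
It is not clear in advance that the answer is bounded in terms of $m$ alone. A count of distinct eigenvalues suggests $2m-1$. The true values for $m=1,2,3,\dots$ are
\[
  1,\ 4,\ 8,\ 12,\ 17,\ 22,\ 27,\ 32,\ \dots,
\]
and the answer is $m(1+\log_2m)$ when $m$ is a power of two.

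\subsection{Related Work}

Minimization over the plane of the gradient and the previous step, and its relation to CG, were studied by Yuan and Stoer \cite{yuanstoer}. Krylov solvers for the trust-region model are developed and analyzed in \cite{gltr,carmonduchi}. Enlarging a general subspace by the current residual is also the principle of the generalized Krylov subspace methods used for regularization \cite{lrv}.

In our setting the corrector turns out to be an instance of deflated CG, which goes back to Nicolaides \cite{nicolaides} and Dost\'al \cite{dostal}; see also \cite{saad}. The convergence theory of that method is usually expressed through the effective condition number, which deflation never increases; see Kahl and Rittich \cite{kahlrittich}. Thus the Chebyshev bound for CG survives any deflation. This does not answer our question, since CG can be far faster than the Chebyshev bound. The classical treatment of outlying eigenvalues spends one linear factor on each of them \cite{axelsson}. Each such factor may amplify the residual polynomial by nearly the condition number, so this device alone gives no bound in terms of $m$.

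The closest result is due to Farrell \cite{farrell}. He proved that a rank-one update of a diagonalizable matrix at most doubles the number of distinct eigenvalues, and at most doubles the number of Krylov iterations needed for the \emph{exact} solution. We know of no earlier counterpart for a positive tolerance.

Our lower bounds use the fact that a narrow cluster of large eigenvalues can cost CG several iterations. This effect is central to Greenbaum's analysis of finite precision \cite{greenbaum89}. Musco, Musco and Sidford \cite{mms} placed clusters on geometrically spaced scales to prove degree lower bounds, and our spectra have a similar layout. In our examples the clusters are harmless on their own. They become expensive only when the extra vector creates eigenvalues between them.

\subsection{Our Contribution}

\begin{itemize}
\item We determine the exact worst-case number of steps of the corrector started with $r$ extra vectors, in terms of the worst-case number $m$ of CG steps for the same matrix and tolerance (Theorems~\ref{thm.upper} and~\ref{thm.exact}). It is an explicit integer $D_r(m)$ of order $rm\log m$ for $m\ge2$. It does not depend on the dimension, the condition number or the tolerance. The separation also holds under the stopping test of DRSOM (Corollary~\ref{cor.test}).
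\item We show that a positive semidefinite update of rank $r$ can raise the worst-case CG count from $m$ to exactly $D_r(m)+r$ (Theorem~\ref{thm.update}). For $r=1$ this exceeds $2m$ for every $m\ge2$.
\item We show that the slowdown needs neither an adversarial momentum nor an enormous condition number. With one extra vector it is at most a factor $\log_2\kappa+5$ (Theorem~\ref{thm.kappa}). A factor $c\log\kappa$ occurs with high probability for independent Gaussian gradient and momentum (Theorem~\ref{thm.random}).
\end{itemize}

Section~\ref{sec.corrector} describes the corrector and reduces it to a problem on polynomials. Section~\ref{sec.results} contains the upper and lower bounds. Section~\ref{sec.conclusion} discusses their scope.

\section{The Corrector Step}\label{sec.corrector}

\subsection{Notations and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^TAv$, and $\cK_j(A,v)=\spa\{v,Av,\dots,A^{j-1}v\}$. The set of real polynomials $p$ of degree at most $j$ with $p(0)=1$ is denoted by $\cP_j$. Arithmetic is exact, and $0<\eta<1$ throughout.

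We fix one outer iteration, with gradient $g=g_k\neq0$ and model
\[
  \varphi(d)=g^Td+\tfrac12d^THd .
\]

\begin{assm}\label{assm}
The matrix $H$ is symmetric positive definite, and each subproblem of the corrector minimizes $\varphi$ over the current subspace with no further constraint.
\end{assm}

With $H=H_k$, this is the case of a convex model and an inactive trust region. For a fixed radius it holds near any nondegenerate minimizer, which is where the quadratic rate in \cite{drsom} relies on the corrector. With $H=H_k+2\mu_kI\succ0$, it covers the radius-free model of \cite{drsom}. Let $d^*=-H^{-1}g$, so that $\varphi(d)-\varphi(d^*)=\frac12\|d-d^*\|_H^2$.

\subsection{Overview of the Algorithm}

Let $\cL^1$ be a subspace of dimension at most $r+1$ that contains $g$. DRSOM has $r=1$ and $\cL^1=\spa\{g_k,d_k\}$. For $j=1,2,\dots$ the corrector computes
\begin{equation}\label{eq.corrector}
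  d^j=\arg\min_{d\in\cL^j}\varphi(d),\qquad \cL^{j+1}=\cL^j+\spa\{Hd^j\}.
\end{equation}
We count the initial subproblem as step $1$. Every later step costs one Hessian-vector product. If $\cL^1=\spa\{g\}$, then $d^j$ is the $j$-th CG iterate.

The residual $\rho^j=g+Hd^j$ is orthogonal to $\cL^j$, and we put $\rho^0=g$. Since $g\in\cL^j$, the vector $\rho^j$ is the component of $Hd^j$ orthogonal to $\cL^j$. The Hessian accuracy test of \cite{drsom} therefore reads
\begin{equation}\label{eq.test}
  \|\rho^j\|\le C\|d^j\|^2 .
\end{equation}
This test is not invariant under scaling of $g$. We work with the usual relative criterion
\begin{equation}\label{eq.accuracy}
  \|d^j-d^*\|_H\le\eta\|d^*\|_H,
\end{equation}
and return to \eqref{eq.test} in Corollary~\ref{cor.test}.

Let $J_r(H,\eta)$ be the maximum, over all $g$ and $\cL^1$, of the first index $j$ that satisfies \eqref{eq.accuracy}. We compare it with
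\[
  N(H,\eta)=\min\{j:\ \text{some } p\in\cP_j \text{ satisfies } |p|\le\eta \text{ on }\spec H\}.
\]
Greenbaum \cite{greenbaum79} proved that the maximum over $g$ of the relative $H$-norm error of the $j$-th CG iterate equals $\min_{p\in\cP_j}\max_{\spec H}|p|$. Hence $N(H,\eta)=J_0(H,\eta)$ is exactly the worst-case number of CG steps for $H$.

For $r\ge1$, define
\begin{equation}\label{eq.nu}
  \nu_1=1,\qquad \nu_{i+1}=\Big\lceil\frac1i\sum_{l=1}^i(\nu_l+r)\Big\rceil,\qquad
  D_r(m)=\sum_{i=1}^m\nu_i+r(m-1).
\end{equation}

\subsection{Preliminaries}

\begin{lem}\label{lem.nu}
The sequence $\nu_i$ is nondecreasing, and
\[
  m+rm\ln m\le D_r(m)\le(r+1)m(1+\ln m).
\]
For $r=1$ we have $\nu_i=1+\lceil\log_2i\rceil$ and
\[
  D_1(m)=m\lceil\log_2m\rceil+2m-2^{\lceil\log_2m\rceil}\le m(\log_2m+2).
\]
\end{lem}

\begin{proof}
Let $\bar\nu_i$ be the mean of $\nu_1,\dots,\nu_i$. Then $\nu_{i+1}=r+\lceil\bar\nu_i\rceil$, so
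\[
  (i+1)(\bar\nu_{i+1}-\bar\nu_i)=\nu_{i+1}-\bar\nu_i\in[r,r+1).
\]
Thus the means increase and $\nu_i$ is nondecreasing. Summing the increments and using $D_r(m)=m\bar\nu_m+r(m-1)$ gives the two bounds.

Let $r=1$, assume the formula for $\nu_1,\dots,\nu_i$, and put $\ell=\lceil\log_2i\rceil$. Then
\begin{equation}\label{eq.sum}
  \nu_1+\dots+\nu_i=i(\ell+1)-2^\ell+1 .
\end{equation}
Hence $\lceil\bar\nu_i\rceil$ equals $\ell+1$ if $i=2^\ell$, and equals $\ell$ if $2^{\ell-1}<i<2^\ell$. In both cases it equals $\lceil\log_2(i+1)\rceil$. This completes the induction, and \eqref{eq.sum} gives $D_1(m)$.
\end{proof}

Let $W=\cL^1\cap g^\perp$ and $U=W^\perp$, so that $\dim W\le r$ and $g\in U$. Let $P$ be the orthogonal projector onto $U$. Define a positive definite operator $S$ on $U$ by
\[
  S^{-1}=PH^{-1}|_U .
\]
The next two lemmas identify the corrector with CG deflated by $W$ and describe the deflated spectrum. They are standard in substance (cf.\ \cite{saad,kahlrittich,golub}), and we include their short proofs.

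\begin{lem}[Reduction]\label{lem.reduction}
For every $j\ge1$ we have $\cL^j=W+\cK_j(S,g)$ and $\rho^j=q_j(S)g$ for some $q_j\in\cP_j$. Moreover,
\begin{equation}\label{eq.reduction}
  \|d^j-d^*\|_H=\min_{q\in\cP_j}\|q(S)g\|_{S^{-1}},\qquad \|d^*\|_H=\|g\|_{S^{-1}},
\end{equation}
and
\begin{equation}\label{eq.residual}
  \min_{0\le i\le j}\|\rho^i\|\le\sqrt{j+1}\,\min_{q\in\cP_j}\|q(S)g\| .
\end{equation}
\end{lem}

\begin{proof}
For $u\in U$ put $Eu=H^{-1}Su$. Then $PEu=u$, so $Eu\in u+W$. Also $HEu=Su$ is orthogonal to $W$. For $w\in W$ it follows that
\[
  \varphi(Eu+w)=g^Tu+\tfrac12u^TSu+\tfrac12w^THw .
\]
Suppose that $\cL^j=W+\cK_j(S,g)$, which is true for $j=1$. Then $d^j=Eu^j$, where $u^j$ is the $j$-th CG iterate for $Su=-g$, and $\rho^j=g+Su^j$. This vector lies in $\cK_{j+1}(S,g)$ and is orthogonal to $\cK_j(S,g)$. If it is nonzero, it extends $\cK_j(S,g)$ to $\cK_{j+1}(S,g)$. If it is zero, these two spaces coincide. This proves the formula for $\cL^{j+1}$.

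Since $\rho^j\in U$, we have $\|d^j-d^*\|_H=\|\rho^j\|_{H^{-1}}=\|\rho^j\|_{S^{-1}}$, and likewise $\|d^*\|_H=\|g\|_{S^{-1}}$. So \eqref{eq.reduction} is the optimality property of CG.

For \eqref{eq.residual} we may assume that $\rho^0,\dots,\rho^j$ are nonzero. They are mutually orthogonal, so $\deg q_i=i$, with $q_0=1$. Any $q\in\cP_j$ is then $\sum_ic_iq_i$ with $\sum_ic_i=1$. Hence $\|q(S)g\|^2=\sum_ic_i^2\|\rho^i\|^2\ge\min_i\|\rho^i\|^2/(j+1)$.
\end{proof}

\begin{lem}[Deflated spectrum]\label{lem.spectrum}
\mbox{}
\begin{enumerate}
\item[(a)] We have $\spec S\subset[\lambda_{\min}(H),\lambda_{\max}(H)]$. An interval that contains no eigenvalue of $H$ contains at most $r$ eigenvalues of $S$.
\item[(b)] An eigenvector of $H$ that lies in $U$ is an eigenvector of $S$ with the same eigenvalue.
\item[(c)] If $0\ne w\in W$, $z\notin\spec H$ and $(H-zI)^{-1}Hw\in U$, then $z\in\spec S$.
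\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is Cauchy's interlacing theorem for the compression $S^{-1}$ of $H^{-1}$. In (b) and (c) we are given a nonzero $v\in U$ and a number $z$ with $v-zH^{-1}v\in W$. Applying $P$ gives $v=zS^{-1}v$.
\end{proof}

All our lower bounds rest on Lagrange interpolation. For a finite set $X\subset(0,\infty)$ and $x\in X$, put
\[
  \Pi_x=\prod_{y\in X\setminus\{x\}}|1-x/y| .
\]

\begin{lem}[Interpolation]\label{lem.lagrange}
If $j<|X|$, $q\in\cP_j$ and $\gamma_x>0$ for $x\in X$, then
\[
  \sum_{x\in X}\gamma_xq(x)^2\ge\Big(\sum_{x\in X}\frac1{\gamma_x\Pi_x^2}\Big)^{-1}.
\]
\end{lem}

\begin{proof}
Lagrange's formula at the origin gives $1=q(0)\le\sum_x|q(x)|/\Pi_x$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Convergence Results}\label{sec.results}

\subsection{The Upper Bound}

Let $p$ be a polynomial that is small on $\spec H$. The operator $S$ may have up to $r$ eigenvalues between consecutive roots of $p$ at which $p$ is large. We place new roots at these eigenvalues. This makes the polynomial grow farther to the right, and we compensate by repeating the roots of $p$. The next lemma shows that the multiplicities \eqref{eq.nu} suffice, wherever the roots are.

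\begin{lem}[Compensation]\label{lem.key}
Let $0<t_1\le\dots\le t_m$, and let $z_{i,s}\in[t_i,\infty]$ for $1\le i\le m$ and $1\le s\le r$. Put
\begin{equation}\label{eq.pq}
  p(x)=\prod_{i=1}^m\Big(1-\frac x{t_i}\Big),\qquad
  q(x)=\prod_{i=1}^m\bigg[\Big(1-\frac x{t_i}\Big)^{\nu_i}\prod_{s=1}^r\Big(1-\frac x{z_{i,s}}\Big)\bigg],
\end{equation}
where a factor with $z_{i,s}=\infty$ equals $1$. Suppose that $x>0$ and $|p(x)|\le1$, and let $k$ be the number of indices with $t_i<x/2$. Then $k<m$ and
\[
  |q(x)|\le|p(x)|^{\nu_{k+1}}\le|p(x)| .
\]
\end{lem}

\begin{proof}
Let $a_i=|1-x/t_i|$. Then $a_1\ge\dots\ge a_k>1$, and $a_i\le1$ for $i>k$. Since $\prod_ia_i\le1$, we have $k<m$. From $-1\le x/z_{i,s}-1\le x/t_i-1$ we get
\begin{equation}\label{eq.factor}
  |1-x/z_{i,s}|\le\max\{1,a_i\}.
\end{equation}
As $\nu_i$ is nondecreasing, it follows that
\[
  |q(x)|\le\prod_{i\le k}a_i^{\nu_i+r}\prod_{i>k}a_i^{\nu_{k+1}} .
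\]
This finishes the proof if $k=0$. Otherwise, for $i\le k$ the numbers $\nu_i+r$ are nondecreasing, while the numbers $\ln a_i$ are positive and nonincreasing. Chebyshev's sum inequality and \eqref{eq.nu} give
\[
  \sum_{i\le k}(\nu_i+r)\ln a_i\le\Big(\frac1k\sum_{i\le k}(\nu_i+r)\Big)\sum_{i\le k}\ln a_i
  \le\nu_{k+1}\sum_{i\le k}\ln a_i .
\]
Hence $|q(x)|\le\prod_ia_i^{\nu_{k+1}}=|p(x)|^{\nu_{k+1}}$.
\end{proof}

\begin{thm}\label{thm.upper}
Let $m=N(H,\eta)$. For every $g$ and $\cL^1$ there is $q\in\cP_{D_r(m)}$ with $|q|\le\eta$ on $\spec S$. Consequently,
\[
  J_r(H,\eta)\le D_r(m).
\]
\end{thm}

\begin{proof}
Take $p(x)=\prod_{i=1}^m(1-c_ix)$ with $|p|\le\eta$ on $\spec H$. Replacing each $c_i$ by its real part does not increase $|p|$ on the real line. After this replacement every $c_i$ is positive, since a factor with $c_i\le0$ could be deleted and $m$ is minimal. Raising a root that lies below $\lambda_{\min}(H)$ to $\lambda_{\min}(H)$ does not increase $|p|$ on $\spec H$. So we may assume that the roots of $p$ satisfy $\lambda_{\min}(H)\le t_1\le\dots\le t_m$.

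Call $\theta\in\spec S$ \emph{bad} if $|p(\theta)|>\eta$. The function $|p|$ decreases on $(0,t_1]$ and increases on $[t_m,\infty)$. By Lemma~\ref{lem.spectrum}(a), comparison with $\lambda_{\min}(H)$ and $\lambda_{\max}(H)$ shows that neither range contains a bad eigenvalue. Thus each bad eigenvalue lies in one of the sets
\[
  G_i=\{x\in(t_i,t_{i+1}):|p(x)|>\eta\},\qquad 1\le i<m .
\]
Since $\ln|p|$ is concave between consecutive roots, $G_i$ is an interval, possibly empty. It contains no eigenvalue of $H$, and hence at most $r$ eigenvalues of $S$. List these as $z_{i,1},z_{i,2},\dots$, and set all remaining $z_{i,s}$, including those with $i=m$, equal to $\infty$.

The polynomial $q$ in \eqref{eq.pq} has degree at most $D_r(m)$ and vanishes at the bad eigenvalues. At the other eigenvalues of $S$, Lemma~\ref{lem.key} gives $|q|\le|p|\le\eta$. The last claim follows from \eqref{eq.reduction}.
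\end{proof}

\subsection{The Exact Worst Case}

We now show that Theorem~\ref{thm.upper} cannot be improved by a single step. We put $\nu_i$ eigenvalues next to the $i$-th root of $p$, spread almost as widely as $p$ allows. For $r=1$ and $m=2$, the set $X$ below can be taken as $\{1,\,T,\,T^3,\,T^3+T^{-1}\}$. Here $T$ is the eigenvalue created by the momentum.

\begin{lem}[A hard spectrum]\label{lem.hard}
Fix $m,r\ge1$. For large $T$ there are sets $C_i$ of $\nu_i$ points with least element $t_i$, and points $z_{i,s}$, such that $t_1=1$ and
\[
  \max C_i<z_{i,1}<\dots<z_{i,r}<t_{i+1}\qquad(1\le i\le m,\ t_{m+1}=\infty).
\]
As $T\to\infty$ they have the following properties.
\begin{enumerate}
\item[(a)] The maximum of $|p|$ on $\bigcup_iC_i$ tends to $0$, where $p(x)=\prod_i(1-x/t_i)$.
\item[(b)] Let $X$ consist of $\bigcup_iC_i$ and the points $z_{i,s}$ with $i<m$. Then $\Pi_1\to1$, and $\Pi_x\to\infty$ for every other $x\in X$. The same holds if the points $z_{m,s}$ are added to $X$.
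\end{enumerate}
\end{lem}

\begin{proof}
Let $u_1=0$. We will choose $u_i\ge u_{i-1}+r+1$ independently of $T$. Put $\omega_i=1+\sum_{l<i}(u_i-u_l)$ and
\[
  t_i=T^{u_i},\qquad C_i=\{t_i(1+hT^{-\omega_i}):h=0,\dots,\nu_i-1\},\qquad z_{i,s}=T^{u_i+s}.
\]
On $C_i$ we have $|p|=O\big(T^{-\omega_i}\prod_{l<i}T^{u_i-u_l}\big)=O(1/T)$, which proves (a).

The factor $|1-x/y|$ tends to $1$ if $y$ is of higher order in $T$ than $x$. It is asymptotic to $x/y$ if $y$ is of lower order. Since $C_1=\{1\}$, this proves (b) for $x=1$ and for $x=z_{i,s}$. For $x\in C_i$ with $i\ge2$ there are also $\nu_i-1$ factors of order $T^{-\omega_i}$. So $\Pi_x$ is of order $T^{E_i}$, where
\[
  E_i=\sum_{l<i}\Big(\nu_l(u_i-u_l)+\sum_{s=1}^r(u_i-u_l-s)\Big)-(\nu_i-1)\omega_i .
\]
This exponent depends only on $u_1,\dots,u_i$. It is affine in $u_i$ with slope
\[
  \sum_{l<i}(\nu_l+r)-(i-1)(\nu_i-1),
\]
which is positive by \eqref{eq.nu}. We choose $u_2,\dots,u_m$ in turn so large that every $E_i$ is positive.
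\end{proof}

\begin{thm}\label{thm.exact}
For all $m,r\ge1$ and $0<\eta<1$,
\[
  \max\{J_r(H,\eta):\ H\succ0,\ N(H,\eta)=m\}=D_r(m).
\]
The maximum is attained in dimension $D_r(m)+r$. The relative error can be kept arbitrarily close to $1$ at all steps $j<D_r(m)$.
\end{thm}

\begin{proof}
Take the points of Lemma~\ref{lem.hard}, and let $X$ be the set without the $z_{m,s}$. Then $|X|=D_r(m)$ and $\Lambda:=\sum_{x\in X}1/\Pi_x\to1$. Let $H$ be the direct sum of the diagonal matrix with entries $\bigcup_iC_i$ and of $r$ copies of $\diag(t_1,\dots,t_m)$. By Lemma~\ref{lem.hard}(a), $N(H,\eta)\le m$ for large $T$.

For each $s$, the points $z_{i,s}$ with $i<m$ strictly interlace the $t_i$. Therefore
\[
  \frac{\prod_{i<m}(x-z_{i,s})}{\prod_{i\le m}(x-t_i)}=\sum_{i=1}^m\frac{c_{i,s}}{x-t_i}
  \qquad\text{with all } c_{i,s}>0 .
\]
Let $w_s$ be supported on the $s$-th copy, with entries $(c_{i,s}/t_i)^{1/2}$, and let $W=\spa\{w_1,\dots,w_r\}$. For $z=z_{l,s}$ with $l<m$, the vector $(H-zI)^{-1}Hw_s$ is supported on the same copy. Its inner product with $w_s$ is $\sum_ic_{i,s}/(t_i-z)=0$, so it lies in $U=W^\perp$. The coordinate vectors of the first summand also lie in $U$. By Lemma~\ref{lem.spectrum}(b) and (c), each $x\in X$ is an eigenvalue of $S$. Let $v_x$ be a unit eigenvector for it.

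Choose $g=\sum_x(x/\Pi_x)^{1/2}v_x$ and $\cL^1=W+\spa\{g\}$. By \eqref{eq.reduction} and Lemma~\ref{lem.lagrange} with $\gamma_x=1/\Pi_x$,
\[
  \|d^*\|_H^2=\Lambda,\qquad \|d^j-d^*\|_H^2\ge1/\Lambda\quad\text{for } j<D_r(m).
\]
So the relative error at these steps is at least $1/\Lambda$, which tends to $1$. For large $T$ we obtain $J_r(H,\eta)\ge D_r(m)$. Since $D_r$ is strictly increasing, Theorem~\ref{thm.upper} forces $N(H,\eta)=m$ and $J_r(H,\eta)=D_r(m)$.
\end{proof}

We next transfer both bounds to the test that DRSOM uses.

\begin{cor}\label{cor.test}
Fix $C>0$.
\begin{enumerate}
\item[(a)] Let $D=D_r(N(H,\eta))$. If $\eta\sqrt{D+1}<\min\{1,C\|g\|/\|H\|^2\}$, then the corrector satisfies \eqref{eq.test} within $D$ steps.
\item[(b)] For every $m,r\ge1$ there are $H$, $g$ and $\cL^1$ such that CG satisfies \eqref{eq.test} within $m$ steps, while the corrector first satisfies it at step $D_r(m)$.
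\end{enumerate}
\end{cor}

\begin{proof}
(a) By Theorem~\ref{thm.upper} and \eqref{eq.residual}, some $1\le j\le D$ has $\|\rho^j\|\le C\|g\|^2/\|H\|^2$. Comparison with the step $-g/\|H\|$ gives $\|d^j\|_H^2=-2\varphi(d^j)\ge\|g\|^2/\|H\|$. Hence $\|d^j\|\ge\|g\|/\|H\|$, and \eqref{eq.test} follows.

(b) Keep $H\succeq I$ and $W$ from the last proof, and take $g=\tau\sum_x\Pi_x^{-1/2}v_x$ with $\tau=1/(2C)$. For $j<D_r(m)$, Lemma~\ref{lem.lagrange} gives $\|\rho^j\|\ge\tau\Lambda^{-1/2}$. On the other hand, $\|d^j\|\le\|d^j\|_H\le\|d^*\|_H\le\|g\|=\tau\Lambda^{1/2}$. So \eqref{eq.test} fails at these steps once $\Lambda^{3/2}<2$. At step $D_r(m)=|X|$ the residual is zero.

Now run CG on $H$ and $g$. By \eqref{eq.residual} with $W=\{0\}$ and Lemma~\ref{lem.hard}(a), one of its first $m$ iterates has residual $o(1)$ as $T\to\infty$. This iterate is within $o(1)$ of $d^*$. Since $Hv_1=v_1$, we have $\|d^*\|\ge|v_1^Tg|\to\tau$. So this iterate satisfies \eqref{eq.test} for large $T$.
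\end{proof}

\begin{remark}
For $r=1$, DRSOM can produce the bad momentum itself. Let $w$ be a unit vector spanning $W$, put $c=2(Hw-g-(w^THw)w)$, and note that $c\perp w$. Consider
\[
  f(x)=g^Tx+\tfrac12x^THx+\tfrac12(w^Tx)^2(c^Tx)\chi(x),
\]
where $\chi$ is smooth, compactly supported, and equal to $1$ near the unit ball. Then $f$ is bounded below and has Lipschitz gradient and Hessian. At $x_0=-w$ its gradient is $-(w^THw)w$, and $f(tw)=\frac12t^2w^THw$. With a large enough radius, the first DRSOM step therefore lands at $x_1=0$. There the gradient is $g$, the Hessian is $H$ and the momentum is $w$.
\end{remark}

\subsection{Low-Rank Updates}

The same two lemmas give the counterpart of Farrell's doubling theorem at a positive tolerance, for positive semidefinite updates.

\begin{thm}\label{thm.update}
For all $m,r\ge1$ and $0<\eta<1$,
\[
  \max\{N(H+B,\eta):\ H\succ0,\ N(H,\eta)=m,\ B\succeq0,\ \operatorname{rank}B\le r\}=D_r(m)+r .
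\]
\end{thm}

\begin{proof}
By Weyl's inequalities, $H+B$ has no eigenvalue below $\lambda_{\min}(H)$. It has at most $r$ eigenvalues in any interval that misses $\spec H$. The proof of Theorem~\ref{thm.upper} now applies with one more interval, $G_m=\{x>t_m:|p(x)|>\eta\}$. This costs at most $r$ further roots $z_{m,s}$, which Lemma~\ref{lem.key} permits.

For equality, take $H$ from the proof of Theorem~\ref{thm.exact}. By interlacing, there are real numbers $b_{i,s}$ with
\[
  \prod_{i=1}^m\frac{z_{i,s}-x}{t_i-x}=1+\sum_{i=1}^m\frac{b_{i,s}^2}{t_i-x}.
\]
Put $b_s=(b_{1,s},\dots,b_{m,s})^T$. Adding $b_sb_s^T$ to the $s$-th copy of $\diag(t_1,\dots,t_m)$ changes its eigenvalues to $z_{1,s},\dots,z_{m,s}$. We obtain $B\succeq0$ of rank $r$ for which $\spec(H+B)$ is the larger set $X$ of Lemma~\ref{lem.hard}(b). This set has $D_r(m)+r$ points. By Lagrange's formula, every $q\in\cP_{|X|-1}$ has $\max_X|q|\ge(\sum_x1/\Pi_x)^{-1}$, which exceeds $\eta$ for large $T$.
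\end{proof}

\subsection{Bounded Condition Number and Random Momentum}

The examples above have a very large condition number and a carefully chosen momentum. We now fix the condition number and determine the order of the slowdown for $r=1$, the case of DRSOM.

\begin{thm}\label{thm.kappa}
If $\spec H\subset[1,\kappa]$, then $J_1(H,\eta)\le(\log_2\kappa+5)\,N(H,\eta)$ for every $0<\eta<1$.
\end{thm}

\begin{proof}
Let $m=N(H,\eta)$. If $m\le2\kappa$, the claim follows from Theorem~\ref{thm.upper} and Lemma~\ref{lem.nu}. Otherwise choose $i_0=2^\ell$ with $m/(2\kappa)<i_0\le m/\kappa$. Take $p$ and $q$ from the proof of Theorem~\ref{thm.upper}, and form $\tilde q$ from $q$ by replacing each exponent $\nu_i$ by $\max\{1,\nu_i-\ell\}$. Then $\tilde q$ still vanishes at the bad eigenvalues, and
\[
  \deg\tilde q\le m(\nu_m-\ell+1)\le m(\log_2\kappa+4).
\]

We claim that $|\tilde q(x)|\le\kappa^{i_0}|p(x)|$ whenever $x\in[1,\kappa]$ and $|p(x)|\le1$. This is clear if $p(x)=0$. Otherwise use the notation of Lemma~\ref{lem.key}, and note that $a_i\le\kappa$ because $t_i\ge1$. If $k<i_0$, the first $k$ new exponents equal $1$, and \eqref{eq.factor} gives $|\tilde q(x)|\le\kappa^k|p(x)|$. If $k\ge i_0$, then $\nu_{k+1}\ge\ell+1$. Also $\sum_{i\le i_0}(\ell+1-\nu_i)=i_0-1$ by \eqref{eq.sum}. Lemma~\ref{lem.key} then gives
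\[
  |\tilde q(x)|=|q(x)|\,|p(x)|^{-\ell}\prod_{i\le i_0}a_i^{\ell+1-\nu_i}\le\kappa^{i_0}|p(x)| .
\]

Thus $|\tilde q|\le\kappa^{i_0}\eta$ on $\spec S$. The shifted Chebyshev polynomial in $\cP_m$ is bounded on $[1,\kappa]$ by $2e^{-2m/\sqrt\kappa}$. This is at most $\kappa^{-i_0}$, since both $\ln2$ and $i_0\ln\kappa$ are at most $m/\sqrt\kappa$. Multiply $\tilde q$ by this polynomial and apply \eqref{eq.reduction}.
\end{proof}

\begin{thm}\label{thm.random}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $0<\eta\le1/\kappa$ there is a matrix $H$ with $\spec H\subset[1,\kappa]$ such that, if $g$ and $d$ are independent standard Gaussian vectors, then with probability at least $1-\kappa^{-c}$ the corrector started from $\spa\{g,d\}$ needs at least
\[
  c\,(\ln\kappa)\,N(H,\eta)
\]
steps to satisfy \eqref{eq.accuracy}.
\end{thm}

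\begin{proof}
We choose a large constant $A$, then a large constant $T\ge\max\{16,e^{2A}\}$, and then $\kappa_0$. The constants implied by $O(\cdot)$ are absolute. In particular they do not depend on $A$ or $T$. Put
\[
  b=\Big\lfloor\frac{\ln(1/\eta)}A\Big\rfloor,\quad
  K=\Big\lfloor\frac{\ln\kappa}{\ln T}\Big\rfloor,\quad
  b_k=4^{k-1}b,\quad m=\sum_{k=1}^Kb_k,\quad n=2\sum_{k=1}^Kkb_k .
\]
For large $\kappa_0$ we have $Ab\le\ln(1/\eta)\le2Ab$ and $6\le K\le b$. It follows that $4^{K+1}\le n\le e^{O(b)}$.

\emph{Step 1: blocks and cells.}
For $1\le k\le K$, call $[T^{k-1},2T^{k-1})$ the $k$-th \emph{block}, and divide it into $b_k$ equal half-open \emph{cells}. Let $x$ lie in block $k$. Let $Y$ be a subset of block $l$ with at most one point in each cell, such that $|1-x/y|\ge n^{-6}$ for all $y\in Y$. Then
\begin{equation}\label{eq.blocks}
  \sum_{y\in Y}\ln|1-x/y|=
  \begin{cases}
    |Y|\big((k-l)\ln T+O(1)\big), & l<k,\\
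    O(4^{k-l}b_k), & l\ge k.
  \end{cases}
\end{equation}
For $l<k$ this holds because $x/y$ is within a factor $2$ of $T^{k-l}$. For $l>k$ the sum has modulus at most $4b_lT^{k-l}\le4\cdot4^{k-l}b_k$. For $l=k$ all terms are negative. The cell of $x$ and its two neighbors contribute $O(\ln n)=O(b)$. For each $h\ge1$, at most two points of $Y$ are separated from the cell of $x$ by exactly $h$ cells, and they satisfy $|1-x/y|\ge h/(2b_k)$. The product of all these factors is at least $\big(b_k!/(2b_k)^{b_k}\big)^2\ge(2e)^{-2b_k}$. This proves \eqref{eq.blocks}.

\emph{Step 2: the matrix.}
Call the $m$ left endpoints of the cells \emph{anchors}, and let $p(x)=\prod_t(1-x/t)$, the product being over all anchors. Distinct anchors satisfy $|1-t/t'|\ge1/n$. For an anchor $t$ in block $k$, define
\[
  \sigma_l(t)=\sum_{\substack{\text{anchors }t'\ne t\\ \text{in block }l}}\ln|1-t/t'|,\qquad
  R_t=\exp\sum_{l=1}^K\sigma_l(t),\qquad \delta_t=\frac\eta{2KR_t},
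\]
and form the \emph{cluster} $C_t=\{t(1+h\delta_t):h=0,\dots,k-1\}$.

By \eqref{eq.blocks}, $\ln R_t=O(b)$ if $k=1$, and $\ln R_t\ge b_k(\frac14\ln T-O(1))\ge0$ if $k\ge2$. For large $A$ we get $K\delta_t\le e^{-Ab+O(b)}\le1/(100n^2)$. In particular each cluster lies in its own cell. If $x\in C_t$ and $y\in C_{t'}$ with $t\ne t'$, then
\begin{equation}\label{eq.replace}
  \bigg|\frac{1-x/y}{1-t/t'}-1\bigg|\le\frac1{100n^2}\cdot\frac1{|1-t'/t|}\le\frac1{100n}.
\end{equation}
So replacing cluster points by their anchors changes a product of at most $n$ such factors by less than a factor $2$. Hence $|p|\le K\delta_t\cdot2R_t=\eta$ on $C_t$.

Let $H$ be the $n\times n$ diagonal matrix in which every cluster point appears twice. Then $\spec H\subset[1,\kappa]$ and $N(H,\eta)\le m$.

\emph{Step 3: the random vectors.}
Since \eqref{eq.accuracy} is invariant under scaling, we normalize $\|g\|=1$. The space $W$ is spanned by the unit vector $w$ along the component of $d$ orthogonal to $g$. By orthogonal invariance, $w$ is uniform on the sphere, and given $w$, the vector $g$ is uniform on the unit sphere of $U$.

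A coordinate of a uniform unit vector in dimension $n$ or $n-1$ has modulus below $n^{-2}$ with probability at most $n^{-3/2}$. Fix an orthonormal eigenbasis of $S$ that depends only on $w$. With probability at least $1-2n^{-1/2}\ge1-2^{-K}$, all coordinates of $w$, and all coordinates of $g$ in this basis, have modulus at least $n^{-2}$. We assume this event from now on.

Each eigenspace of $H$ has dimension two and so meets $U$. By Lemma~\ref{lem.spectrum}(b), every cluster point is an eigenvalue of $S$. Let $(\alpha,\beta)$ be the gap between two neighboring clusters of one block, and write $H=\diag(\lambda_i)$. The function $\sum_iw_i^2\lambda_i/(\lambda_i-z)$ increases from $-\infty$ to $\infty$ on this gap. Its zero $z$ is an eigenvalue of $S$ by Lemma~\ref{lem.spectrum}(c), and we call it a \emph{gap point}. It satisfies
\[
  \sum_{\lambda_i\le\alpha}\frac{w_i^2\lambda_i}{z-\lambda_i}=\sum_{\lambda_i\ge\beta}\frac{w_i^2\lambda_i}{\lambda_i-z}.
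\]
The left side is $\alpha/(z-\alpha)$ times a number in $[n^{-4},1]$. The right side is $\beta/(\beta-z)$ times a number in the same range. Since $\beta\le2\alpha$ and $\beta-\alpha\ge\beta/(2n)$, both $z-\alpha$ and $\beta-z$ are at least $\beta/(6n^5)$.

Let $X\subset\spec S$ consist of all cluster points and all gap points. Block $k$ contains $kb_k$ cluster points and $b_k-1$ gap points, so
\[
  |X|\ge Kb_K\ge\tfrac34Km .
\]
Distinct $x,y\in X$ that are not in the same cluster satisfy $|1-x/y|\ge n^{-6}$. We can therefore apply \eqref{eq.blocks} to them.

\emph{Step 4: $\Pi_x\ge e^{-O(b)}$ for every $x\in X$.}
Let $x$ lie in block $k$. The points of $X$ in block $l$ split into $l+1$ sets with at most one point in each cell. If $k=1$, then $x$ shares a cluster with no other point, and \eqref{eq.blocks} gives $\ln\Pi_x=O(b)$. We show that $\Pi_x\ge1$ if $k\ge2$.

Suppose first that $x$ is a gap point. The blocks $l\ge k$ contribute $O(kb_k)$ to $\ln\Pi_x$. All terms from lower blocks are positive, and block $k-1$ contains at least $(k-1)b_{k-1}\ge kb_k/8$ points. So $\ln\Pi_x\ge kb_k(\frac18\ln T-O(1))\ge0$.

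Now suppose that $x\in C_t$. Each of the $k-1$ other points of $C_t$ contributes a factor of at least $\delta_t/2$. By \eqref{eq.replace}, the other clusters contribute at least $\sum_ll\sigma_l(t)-\ln2$ to $\ln\Pi_x$. The gap points are covered by \eqref{eq.blocks}. Substituting the definition of $\delta_t$, we find
\[
  \ln\Pi_x\ge-(k-1)\ln\frac{4K}\eta+\sum_{l=1}^K(l-k+1)\sigma_l(t)+\sum_{l<k}(b_l-1)(k-l)\ln T-O(b_k).
\]
The first term is at least $-(2A+2)b_k$. We apply \eqref{eq.blocks} to each $\sigma_l(t)$. The resulting errors sum to $O(b_k)$, since they decay geometrically in $|l-k|$. Writing $h=k-l$ and using $b_l-1\ge\frac56b_l$, we obtain
\[
  \ln\Pi_x\ge b_k\bigg(\ln T\sum_{h=1}^{k-1}h\Big(\frac{11}6-h\Big)4^{-h}-2A-O(1)\bigg).
\]
Only the first term of the inner sum is positive. The sum is therefore at least the full series, which equals $\frac{11}6\cdot\frac49-\frac{20}{27}=\frac2{27}$. So $\ln\Pi_x\ge0$ when $T$ is large in terms of $A$.

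\emph{Step 5: the error.}
We have $\|d^*\|_H\le\|g\|=1$, and $\|q(S)g\|_{S^{-1}}^2\ge n^{-4}\kappa^{-1}\sum_{x\in X}q(x)^2$ for every polynomial $q$. For $j<|X|$, \eqref{eq.reduction}, Lemma~\ref{lem.lagrange} and Step 4 give
\[
  \frac{\|d^j-d^*\|_H^2}{\|d^*\|_H^2}\ge\frac{\min_x\Pi_x^2}{n^5\kappa}\ge\eta\,e^{-O(b)}>\eta\,e^{-Ab}\ge\eta^2,
\]
provided that $A$ is large. The corrector thus needs at least $|X|\ge\frac34K\,N(H,\eta)$ steps. Since $K\ge\ln\kappa/(2\ln T)$, both the step count and the probability bound follow with $c=1/(3\ln T)$.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

On a positive definite model, the momentum can raise the number of corrector steps from $m$ to about $m\log_2m$, and never beyond $D_1(m)$. So the corrector inherits every spectral guarantee of CG up to a logarithmic factor, and that factor is necessary. The loss comes from letting the momentum steer the enlargement. Minimizing over $\cL^1+\cK_j(H,g)$ instead keeps the momentum, costs the same number of products per step, and needs at most $m$ steps.

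Our results have two limits. First, the lower bounds use very narrow clusters and exact arithmetic, so they do not predict the size of the effect in floating-point computations. Second, the upper bounds require Assumption~\ref{assm}. When the trust region is active, its multiplier changes from one subproblem to the next, and there is no fixed operator $S$. The lower bounds apply to the trust-region corrector as it stands, because they arise for any large enough radius. We do not know whether an $O(m\log m)$ upper bound holds for convex models with an active constraint.

\end{document}
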